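\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Optimal acceleration of the function value control\\ for the convex feasibility problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a projection method can solve a system of $m$ nonsmooth convex inequalities when it may inspect the constraint values before each projection. Under an error bound with condition number $\kappa$, the successive centralized circumcentered-reflection method with the most violated constraint control halves the error in $O(\kappa^2)$ iterations. We add one randomly chosen, shifted projection to each iteration and obtain a parameter-free method that needs $O(\min\{\sqrt m\,\kappa,\kappa^2\})$ projections in expectation. We prove that this order is optimal. Randomization is essential, since the optimal order for deterministic methods is $\min\{m\kappa,\kappa^2\}$. The constraint values are essential too, since without them $\Omega(m\kappa^{2/3})$ projections are needed.
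\end{abstract}

\section{Introduction}

Given closed convex sets $C_1,\dots,C_m\subset\re^n$ with a common point, the convex feasibility problem (CFP) is to
\begin{equation}
\text{find } x\in C:=\bigcap_{i=1}^m C_i .
\end{equation}
We suppose that $C_i=\{x\mid f_i(x)\le 0\}$, where $f_i:\re^n\to\re$ is convex and possibly nonsmooth, and we write
\[
F(x):=\max\{0,f_1(x),\dots,f_m(x)\}.
\]
Evaluating $f_i$ is often much cheaper than computing the orthogonal projection $P_i$ onto $C_i$. Ellipsoids are a typical example.

Successive projection methods treat one or two sets per iteration, chosen by a \emph{control sequence} \cite{BB,Censor}. The most violated constraint control goes back to \cite{Agmon,MS}. Its \emph{distance version} picks the farthest set, which in general takes $m$ projections to identify. Its \emph{function value version} picks an index maximizing $f_i$, and takes none.

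The circumcentered-reflection method \cite{CRM} and its centralized form \cite{cCRM} were designed to speed up projection methods for two sets. Behling, Bello-Cruz, Iusem, Liu and Santos \cite{source} combined the latter with control sequences and obtained the successive centralized circumcentered-reflection method (s-cCRM) for $m$ sets; see \cite{3PM,relaxed} for later developments. In their experiments, the function value control used by far the fewest projections. They analyzed it under local versions of the conditions
\begin{align}
\omega\dist(x,C)&\le F(x), \tag{EB2}\label{EB}\\
f_i(x)&\le L\dist(x,C_i),\qquad i=1,\dots,m. \tag{L}\label{L}
\end{align}
The first is an error bound. The second holds if the $f_i$ are $L$-Lipschitz, and it holds on any bounded set for some $L$. With $\kappa:=L/\omega$, they proved linear convergence with constant $1-\kappa^{-2}$ \cite[Thm.~4.17]{source}. This gives $O(\kappa^2)$ projections per halving of the error, the same order as projecting onto the most violated set. (The superlinear statements of \cite{source}, which assume smooth boundaries, play no role here.) It is natural to ask whether the function value control can be accelerated, and how many projections it can save.

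The known acceleration techniques do not settle this question. The minimax and level methods of Nesterov \cite[Sec.~2.3]{Nesterov} and Lan \cite{Lan}, applied to the squared distances, halve the error with $O(m\kappa)$ projections. Accelerated variance reduction \cite{Katyusha,Defazio}, applied to the mean of the squared distances, leads to the same order. So does the method of Lin and Zhang \cite{APEX} for piecewise smooth functions, which would use the distance control. Semi-greedy coordinate methods \cite{Locatello,LFM} pair a greedy step with a random one, and their worst-case guarantees are those of accelerated random selection. The strongest bound we know is that of Carmon, Jambulapati, Jin and Sidford \cite{CJJS}. Applied to smoothed distances, their method needs $m\kappa^{2/3}+\sqrt m\,\kappa$ projections, up to logarithmic factors. None of these reductions uses the values of the nonsmooth functions $f_i$.

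We answer the question up to absolute constants, in the following model.

\begin{definition}[Projection complexity]\label{def:model}
Let $\mathcal P(m,\kappa)$ be the class of CFPs, in any dimension, given by $m$ convex $1$-Lipschitz functions such that $\dist(0,C)\le1$ and $\dist(x,C)\le\kappa F(x)$ for all $x$. In one \emph{step}, a method names a point $x$ and is told $f_1(x),\dots,f_m(x)$. It then names an index $i$ and is told $P_i(x)$. Memory and computation between steps are unrestricted.

Let $N_{\rm det}$ be the least number of steps with which a deterministic method can output a point within distance $\varepsilon$ of $C$, for every problem in $\mathcal P(m,\kappa)$. Define $N_{\rm ran}$ likewise for randomized methods that succeed with probability at least $2/3$, and $N^0_{\rm ran}$ for randomized methods that are not told the values $f_i(x)$.
\end{definition}

An iteration of s-cCRM with the function value control takes a bounded number of steps.

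\begin{theorem}[Complexity of the function value control]\label{thm:main}
Let $m\ge2$, $\kappa\ge64$ and $0<\varepsilon\le1/64$. Then, with absolute constants,
\begin{enumerate}
\item[(i)] $N_{\rm ran}=\Theta\big(\min\{\sqrt m\,\kappa,\ \kappa^2\}\log(1/\varepsilon)\big)$;
\item[(ii)] $N_{\rm det}=\Theta\big(\min\{m\kappa,\ \kappa^2\}\log(1/\varepsilon)\big)$;
\item[(iii)] $N^0_{\rm ran}=\Omega(m\kappa^{2/3})$.
\end{enumerate}
\end{theorem}

Take, for instance, $\kappa=m$ and fixed $\varepsilon$. With function values alone the cost is of order $m^2$, with randomization alone it is at least of order $m^{5/3}$, and with both it is of order $m^{3/2}$. Item (ii) also shows that s-cCRM is optimal among deterministic methods when $m\ge\kappa$.

The main contribution is the upper bound in (i). It improves on \cite{CJJS} polynomially when $m\gg\kappa^{2/3}$, and removes the logarithmic factors otherwise. The method behind it keeps the s-cCRM iteration, solves no subproblems other than the projections, and needs no knowledge of $L$ or $\omega$.

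Several ingredients are borrowed. Our random step is a variance-reduced gradient step \cite{SVRG}, and we control its variance as in \cite{Katyusha,MiG}. The shifts are updated as in the method of multipliers \cite{Rockafellar}, and the doubling of sampling weights recalls Clarkson's algorithm \cite{Clarkson}. The new idea is the role given to the most violated constraint. The shifts certify that an average of the iterates is close to $C_i$, once a few blocks of iterations, depending on $i$, are left out. The most violated constraint bounds the damage done by those blocks, for all $i$ at once.

The lower bounds use the chain constructions of \cite{Nesterov,WS}. For (ii) we add decoy constraints to the adversary of Woodworth and Srebro \cite{WS}, so that the function values do not show which sets are informative. Item (iii) adapts the lower bound of \cite{CJJS} to projections. The upper bounds in (ii) are known.

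Section~\ref{sec:pre} collects preliminary facts. Section~\ref{sec:conv} presents the method and analyzes it without any error bound. Section~\ref{sec:rate} gives the linear rate under \eqref{EB}, both globally and locally. Section~\ref{sec:lower} proves the lower bounds and completes the proof of Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:pre}

We use the Euclidean norm throughout. The following facts are standard \cite{BC}.

\begin{lemma}[Properties of projections]\label{lem:proj}
Let $A\subset\re^n$ be closed and convex, $x\in\re^n$ and $s\in A$. Then:
\begin{enumerate}
\item[(i)] $\scal{x-P_A(x)}{P_A(x)-s}\ge0$;
\item[(ii)] $\norm{P_A(x)-s}^2\le\norm{x-s}^2-\dist^2(x,A)$;
\item[(iii)] $\frac12\dist^2(\cdot,A)$ is convex, with $1$-Lipschitz gradient $x\mapsto x-P_A(x)$.
\end{enumerate}
\end{lemma}

We need only one property of s-cCRM.

\begin{definition}[Greedy operator]
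Let $\ell(y)$ be an index maximizing $f_i(y)$. A map $T:\re^n\to\re^n$ is a \emph{greedy operator} if
\begin{equation}\label{eq:greedy}
\norm{T(y)-s}^2\le\norm{y-s}^2-\dist^2(y,C_{\ell(y)})\qquad\text{for all } y\in\re^n,\ s\in C.
\end{equation}
\end{definition}

By Lemma~\ref{lem:proj}(ii), $T(y)=P_{\ell(y)}(y)$ is a greedy operator. So is one iteration of s-cCRM with the function value control, because it satisfies $\norm{T(y)-s}\le\norm{P_{\ell(y)}(y)-s}$ for all $s\in C$ \cite[Lem.~3.10]{source}.

The next lemma is used only for the randomized lower bounds.

\begin{lemma}[Adaptive measurements]\label{lem:measure}
Let $u$ be uniform on the unit sphere of $\re^d$, and let $t<d$. Suppose that each of the vectors $a_1,\dots,a_t$ is a measurable function of the inner products of $u$ with the preceding ones. Then, for $\eta>0$, the probability that $|\scal{u}{a_j}|>\eta\norm{a_j}$ for some $j$ is at most $t/((d-t)\eta^2)$.
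\end{lemma}

\begin{proof}
Apply the Gram--Schmidt process, adding a new direction by a fixed rule whenever $a_j$ provides none. This gives orthonormal $e_1,\dots,e_t$ such that $a_j\in\operatorname{span}\{e_1,\dots,e_j\}$ and $e_j$ is a function of $\scal{u}{e_1},\dots,\scal{u}{e_{j-1}}$. By induction, given these numbers, the component of $u$ orthogonal to $e_1,\dots,e_{j-1}$ has a rotation invariant law in their orthogonal complement. Hence $\E\scal{u}{e_j}^2\le1/(d-t)$. Now apply Markov's inequality to $\sum_j\scal{u}{e_j}^2$.
\end{proof}

\section{Convergence analysis of the accelerated method}\label{sec:conv}

\subsection{The method}

Fix a greedy operator $T$, and let $M$ be the power of two with $4m\le M<8m$. Each set $C_i$ carries a \emph{weight} $w_i$, a \emph{shift} $v_i\in\re^n$, and a \emph{block} $B_i$ of recent iteration indices. The method also keeps two scalars $Z$ and $\Delta$.

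\medskip
\noindent\textbf{Algorithm A.} Given $z^0$, set $Z=\Delta=0$, and $w_i=1$, $v_i=0$, $B_i=\emptyset$ for all $i$. For $k=0,1,\dots$, do the following.
\begin{enumerate}
\item \emph{Random step.} Let $W=\sum_iw_i$, and draw an index $r$ with probability $w_r/W$. Set
\[
y^k=z^k+\frac WM\big(P_r(z^k+v_r)-z^k\big)-\frac1M\sum_{i=1}^mw_iv_i,
\]
and append $k$ to every block $B_i$.
\item \emph{Greedy step.} Set $z^{k+1}=T(y^k)$. Add $\delta_k^2$ to $Z$, where $\delta_k:=\dist(y^k,C_{\ell(y^k)})$.
\item \emph{Closing of blocks.} For each $i$ with $|B_i|=M/w_i$, let $a$ be the mean of the $y^t$, $t\in B_i$, and set
\[
v_i\leftarrow a+v_i-P_i(a+v_i),\qquad B_i\leftarrow\emptyset .
\]
If now $\norm{v_i}^2>w_i\Delta/m$, then \emph{promote} $i$: add $\norm{v_i}^2$ to $Z$, set $v_i\leftarrow0$, and double $w_i$.
\item \emph{Reset.} If $Z>\Delta$, set $\Delta\leftarrow4Z$, and $w_i\leftarrow1$, $v_i\leftarrow0$, $B_i\leftarrow\emptyset$ for all $i$.
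\end{enumerate}
The output after $N$ iterations is $\bar y^N:=\frac1N\sum_{k<N}y^k$.

\medskip
We write $Z_N$ for the value of $Z$ after $N$ iterations. It is nondecreasing in $N$, and we denote its limit by $Z_\infty$.

\begin{lemma}[Weights and cost]\label{lem:cost}
Every iteration starts with $W\le2m$. In the first $N$ iterations, Step~3 uses at most $N/2$ projections in total.
\end{lemma}

\begin{proof}
Every iteration starts with $Z\le\Delta$. A promotion adds $w_i$ to $W$ and more than $w_i\Delta/m$ to $Z$. If $\Delta=0$, it therefore triggers a reset, which restores $W=m$. If $\Delta>0$, summing over the promotions since the last reset gives $(W-m)\Delta/m\le Z\le\Delta$. Thus $W\le2m\le M/2$. In particular, $M/w_i$ is always an integer.

The weight $w_i$ is constant while a block of $i$ is open, so the numbers $w_i/M$ add up to $1$ over each closed block. Hence the number of closed blocks is at most the sum of $W/M\le1/2$ over the iterations.
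\end{proof}

With $T(y)=P_{\ell(y)}(y)$, the first $N$ iterations thus use at most $5N/2$ projections. Block means can be recovered from a running sum of the $y^k$, and $\sum_iw_iv_i$ can be updated when a shift changes. The method therefore stores two vectors per set, and its overhead per iteration is $O(n+m)$ arithmetic operations on average.

\subsection{Fej\'er monotonicity in the mean}

The random step may move away from $C$. We show that, on average, the shifts pay for this.

\begin{lemma}[Energy inequality]\label{lem:energy}
We have $\E Z_\infty\le\dist^2(z^0,C)$. Moreover, for all $s\in C$ and $N\ge1$,
\begin{equation}\label{eq:fejer}
\E\norm{\bar y^N-s}^2\le\norm{z^0-s}^2-\frac1{4M}\sum_{i=1}^m\dist^2(z^0,C_i).
\end{equation}
\end{lemma}

\begin{proof}
Fix $s\in C$. At any moment of the run, define
\[
e_i:=\Big(1-\frac{w_i|B_i|}M\Big)\norm{v_i}^2+\frac{w_i}M\sum_{t\in B_i}\dist^2(y^t+v_i,C_i),
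\qquad
\mathcal E:=\norm{x-s}^2+Z+\sum_{i=1}^me_i,
\]
where $x$ is the most recent of the points $z^0,y^0,z^1,y^1,\dots$. All terms are nonnegative, and initially $\mathcal E=\norm{z^0-s}^2$.

Steps 2--4 never increase $\mathcal E$. For Step~2 this is \eqref{eq:greedy}. When a block is closed, $e_i$ is the mean of $\dist^2(y^t+v_i,C_i)$ over the block. By convexity, this mean is at least $\dist^2(a+v_i,C_i)$, which is the squared norm of the new shift. A promotion transfers $\norm{v_i}^2$ from $e_i$ to $Z$. A reset makes every $e_i$ zero.

Consider now Step~1, conditionally on the past, and write $z=z^k$, $y=y^k$. Put
\[
\alpha=\frac WM\le\frac12,\quad \pi_i=\frac{w_i}W,\quad p_i=P_i(z+v_i),\quad b_i=z-p_i,\quad d_i=b_i+v_i,
\]
and let $\bar d=\sum_i\pi_id_i$ and $V=\sum_i\pi_i\norm{b_i}^2$. Then $y=z-\alpha g$, where $g=b_r+\sum_i\pi_iv_i$ satisfies
\[
\E g=\bar d,\qquad \E\norm g^2\le\norm{\bar d}^2+V .
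\]
The step changes $\mathcal E$ by
\[
D=\norm{y-s}^2-\norm{z-s}^2+\alpha\sum_i\pi_i\big(\dist^2(y+v_i,C_i)-\norm{v_i}^2\big).
\]
Lemma~\ref{lem:proj}(i) gives $\scal{d_i}{p_i-s}\ge0$, so that
\[
2\scal{d_i}{z-s}\ge2\scal{d_i}{b_i}=\norm{d_i}^2-\norm{v_i}^2+\norm{b_i}^2 .
\]
Consequently,
\begin{equation}\label{eq:e1}
\E\norm{y-s}^2-\norm{z-s}^2\le-\alpha\sum_i\pi_i\big(\norm{d_i}^2-\norm{v_i}^2\big)-\alpha V+\alpha^2\E\norm g^2 .
\end{equation}
Since $p_i\in C_i$, we also have $\dist(y+v_i,C_i)\le\norm{d_i-\alpha g}$. Hence
\begin{equation}\label{eq:e2}
\E\sum_i\pi_i\dist^2(y+v_i,C_i)\le\sum_i\pi_i\norm{d_i}^2-2\alpha\norm{\bar d}^2+\alpha^2\E\norm g^2 .
\end{equation}
Adding $\alpha$ times \eqref{eq:e2} to \eqref{eq:e1}, we get
\[
\E D\le-\alpha V-2\alpha^2\norm{\bar d}^2+\alpha^2(1+\alpha)\big(\norm{\bar d}^2+V\big)\le-\frac\alpha4V .
\]

Thus $\E\mathcal E$ never increases. At $k=0$ we have $\alpha V=\frac1M\sum_i\dist^2(z^0,C_i)$. It follows that every $\E Z_N$ and every $\E\norm{y^k-s}^2$ is at most the right side of \eqref{eq:fejer}. Convexity gives \eqref{eq:fejer}. Monotone convergence with $s=P_C(z^0)$ gives the bound on $\E Z_\infty$.
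\end{proof}

\subsection{The residual of the average}

The next estimate holds for every outcome of the random choices. Define
\[
\gamma_N:=\min\Big\{\frac{125\sqrt m}N,\ \frac1{\sqrt N}\Big\}.
\]

\begin{lemma}[Pathwise bound on the residual]\label{lem:path}
If \eqref{L} holds on the convex hull of $y^0,\dots,y^{N-1}$, then
$F(\bar y^N)\le L\gamma_N\sqrt{Z_N}$.
\end{lemma}

\begin{proof}
Fix $i$. By the choice of $\ell$ and by \eqref{L},
\begin{equation}\label{eq:single}
f_i(y^k)\le f_{\ell(y^k)}(y^k)\le L\delta_k .
\end{equation}
Since $\sum_{k<N}\delta_k^2\le Z_N$, convexity and the Cauchy--Schwarz inequality give $f_i(\bar y^N)\le L\sqrt{Z_N/N}$. It remains to prove that $Nf_i(\bar y^N)\le125L\sqrt{mZ_N}$.

The resets divide $\{0,\dots,N-1\}$ into \emph{epochs}, during each of which $\Delta$ is constant. Fix an epoch and a power of two $w$. The iterations of the epoch that start with $w_i=w$ form an interval, at the beginning of which $v_i=0$ and $B_i=\emptyset$. This interval consists of $h\ge0$ blocks of $i$ that were closed without promotion, followed by at most $M/w$ further iterations. Let $G_w$ be the union of the $h$ blocks, and call the further iterations \emph{exceptional}.

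Suppose that $h\ge1$, and let $a_1,\dots,a_h$ be the means of the blocks. Closing the $j$-th block adds $a_j-c_j$ to $v_i$, for some $c_j\in C_i$. The $h$-th closing caused no promotion, so
\[
\Big\lVert\sum_{j=1}^h(a_j-c_j)\Big\rVert\le\sqrt{w\Delta/m}.
\]
The mean of the $y^k$ over $G_w$ is $\bar a_w=\frac1h\sum_ja_j$, and $\frac1h\sum_jc_j\in C_i$. Since $|G_w|=hM/w$, condition \eqref{L} yields
\[
|G_w|\,f_i(\bar a_w)\le L\,\frac Mw\sqrt{\frac{w\Delta}m}\le 8L\sqrt{\frac{m\Delta}w}.
\]
We sum this over the nonempty $G_w$, $w=1,2,4,\dots$, and use $8(2+\sqrt2)<28$. The epoch has at most $\sum_wM/w\le16m$ exceptional iterations, to which we apply \eqref{eq:single} and the Cauchy--Schwarz inequality. The result is
\begin{equation}\label{eq:epoch}
\sum_w|G_w|\,f_i(\bar a_w)+\sum_{k\text{ exceptional}}f_i(y^k)
\le28L\sqrt{m\Delta}+4L\sqrt m\,\Big(\sum_{k\text{ in the epoch}}\delta_k^2\Big)^{1/2}.
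\end{equation}
By convexity, $Nf_i(\bar y^N)$ is at most the sum over all epochs of the left side of \eqref{eq:epoch}.

Let $\zeta_1<\dots<\zeta_J\le Z_N$ be the values of $Z$ at the resets. Then $\zeta_{j+1}>4\zeta_j$, so $\sum_j\sqrt{\zeta_j}\le2\sqrt{Z_N}$. In the successive epochs, $\Delta$ equals $0,4\zeta_1,\dots,4\zeta_J$, and the sum of the $\delta_k^2$ is at most $\zeta_1,\dots,\zeta_J,Z_N$, respectively. Therefore
\[
Nf_i(\bar y^N)\le(28\cdot4+4\cdot3)L\sqrt{mZ_N}\le125L\sqrt{mZ_N}.\qedhere
\]
\end{proof}

\begin{theorem}[Accelerated decay of the residual]\label{thm:residual}
If \eqref{L} holds on $\re^n$, then, for every $N\ge1$,
\[
\big(\E F(\bar y^N)^2\big)^{1/2}\le L\dist(z^0,C)\,\min\Big\{\frac{125\sqrt m}N,\ \frac1{\sqrt N}\Big\}.
\]
\end{theorem}

\begin{proof}
Square the bound of Lemma~\ref{lem:path}, take expectations, and use Lemma~\ref{lem:energy}.
\end{proof}

\begin{remark}
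Maximality of $f_{\ell(y)}(y)$ was used only in \eqref{eq:single}. Suppose that the index merely satisfies $f_{\ell(y)}(y)\ge\tau F(y)$ for $y\notin C$, where $\tau\in(0,1]$. Then all our upper bounds hold with $L/\tau$ in place of $L$. Taking $f_i=\dist(\cdot,C_i)$ covers exact and approximate distance controls. Taking affine $f_i$ gives an accelerated form of the relaxation method of \cite{Agmon,MS}.
\end{remark}

\section{Linear convergence rate}\label{sec:rate}

We now restart Algorithm A. Given $x^j$, we run it afresh from $z^0=x^j$ and let $x^{j+1}$ be its output. We call each run a \emph{stage}.

\subsection{Linear convergence under a global error bound}

\begin{theorem}[Accelerated linear convergence]\label{thm:linear}
Assume that \eqref{EB} and \eqref{L} hold on $\re^n$, and let $N_*:=\min\{250\sqrt m\,\kappa,\ 4\kappa^2\}$.
\begin{enumerate}
\item[(i)] If each stage has $\lceil N_*\rceil$ iterations, then $\E\dist^2(x^j,C)\le4^{-j}\dist^2(x^0,C)$.
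\item[(ii)] Suppose instead that each stage stops at the first $N$ with $F(\bar y^N)\le F(z^0)/2$. Then $\dist(x^j,C)\le2^{-j}\kappa\dist(x^0,C)$, and the expected length of each stage is at most $N_*+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $N\ge N_*$ we have $\kappa\gamma_N\le1/2$. Item (i) thus follows from Theorem~\ref{thm:residual} and \eqref{EB}.

In (ii), we have $\omega\dist(x^j,C)\le2^{-j}F(x^0)\le2^{-j}L\dist(x^0,C)$. A stage that starts in $C$ has length one. If $z^0\notin C$ and the test fails at $N$, then Lemma~\ref{lem:path} gives $\omega\dist(z^0,C)/2<L\gamma_N\sqrt{Z_\infty}$. With $X=Z_\infty/\dist^2(z^0,C)$, this means that
\[
N<\min\{250\sqrt m\,\kappa\sqrt X,\ 4\kappa^2X\}.
\]
Since $\E X\le1$ by Lemma~\ref{lem:energy}, the right side has expectation at most $N_*$.
\end{proof}

The method in (ii) has no parameters. Its stopping test costs one more evaluation of $F$ per iteration and no projections.

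\subsection{Global convergence and the local rate}

The next result needs only local hypotheses, as in \cite[Thm.~4.17]{source}.

\begin{theorem}[Convergence under a local error bound]
Let every stage have the same length $N\ge1$. Then $\{x^j\}$ converges almost surely to a point $x^\infty\in C$. Suppose also that \eqref{EB} and \eqref{L} hold on an open set $U$, and that $\kappa\gamma_N<1$. Then, almost surely on the event $\{x^\infty\in U\}$,
\[
\limsup_{j\to\infty}\norm{x^j-x^\infty}^{1/j}\le\kappa\gamma_N .
\]
\end{theorem}

\begin{proof}
The first part is the usual stochastic Fej\'er argument \cite{CP}. By \eqref{eq:fejer}, $\norm{x^j-s}^2$ is a nonnegative supermartingale for each $s\in C$, and $\sum_j\sum_i\dist^2(x^j,C_i)$ has finite expectation. Almost surely, then, $\norm{x^j-s}$ converges for all $s$ in a countable dense subset of $C$, hence for all $s\in C$, and every cluster point of the bounded sequence $\{x^j\}$ lies in $C$. Taking $s$ to be a cluster point proves convergence.

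For the rate we need a crude bound on the size of a stage. Fix $s\in C$, and let $\sigma$ be the largest of $\norm{z^k-s}$, the $\norm{v_i}$, and the $\norm{y^t-s}$ with $t<k$. Step~1 gives $\norm{y^k-s}\le2\sigma$, and a new shift has norm at most $\norm{a+v_i-s}\le3\sigma$. So $\sigma$ at most triples in an iteration. Taking $s=P_C(x^j)$, we see that all the points $y^k$ of the stage, and hence $x^{j+1}$, lie in the closed ball with center $x^j$ and radius $(3^N+1)\dist(x^j,C)$.

Let $A_j$ be the event that this ball is contained in $U$, and put $\beta=\kappa\gamma_N$. On $A_j$, Lemmas~\ref{lem:energy} and~\ref{lem:path} give
\[
\E\big[\dist^2(x^{j+1},C)\mid x^0,\dots,x^j\big]\le\beta^2\dist^2(x^j,C).
\]
For fixed $j_0$, the expectation of $\dist^2(x^j,C)$ over $A_{j_0}\cap\dots\cap A_{j-1}$ is therefore $O(\beta^{2j})$. By the Borel--Cantelli lemma, $\limsup_j\dist(x^j,C)^{1/j}\le\beta$ almost surely on $\bigcap_{j\ge j_0}A_j$. If $x^\infty\in U$, this event occurs for some $j_0$. We conclude by summing $\norm{x^{j+1}-x^j}\le(3^N+1)\dist(x^j,C)$.
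\end{proof}

With $N=\lceil250\sqrt m\,\kappa\rceil$, the asymptotic constant per iteration is at most $2^{-1/N}\le1-c/(\sqrt m\,\kappa)$ for an absolute $c>0$. The constant in \cite{source} is $1-\kappa^{-2}$.

\section{Lower complexity bounds}\label{sec:lower}

In this section $m\ge2$ and $\kappa\ge64$. We write $t_+=\max\{t,0\}$. For an integer $K\ge2$ we put $q=1-1/K$, and we use the elementary bounds
\begin{equation}\label{eq:q}
\tfrac14\le q^K\le\tfrac12,\qquad\sum_{j\ge1}q^{2j}\le K/2 .
\end{equation}

\subsection{Deterministic methods}

Let $K=\lfloor\kappa/30\rfloor$ and $p=2\lfloor\min\{m/2,K\}\rfloor$. Let $H$ be a multiple of $K$, and split $\{1,\dots,H\}$ into consecutive groups $I_1,I_2,\dots$ of size $K$. Take sets $J_1,\dots,J_H\subset\{1,\dots,p\}$, each with $p/2$ elements, and an orthonormal family of vectors $u_j$ and $u_{j,i}$, where $1\le j\le H$ and $i\in J_j$. Put $\xi_0=K^{-1/2}$ and $\xi_j(x)=\scal{u_j}x$. For $i\le p$, define
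\[
g_j=(q\xi_{j-1}-\xi_j)_+,\qquad
g_{j,i}=\begin{cases}g_j,&i\notin J_j,\\[2pt]
\big(q\xi_{j-1}-\sqrt K\scal{u_{j,i}}{\cdot}\big)_+,&i\in J_j.\end{cases}
\]
The constraints $g_j=0$ are the links of a chain. The sets with index in $J_j$ receive a decoy in place of the $j$-th link. Finally, let
\[
f_{i,b}=\frac1{\sqrt K}\max_{j\in I_b}\Big(g_{j,i}+\sum_{l\in I_b,\ l<j,\ i\notin J_l}g_l\Big),
\qquad f_i=\frac13\Big(\sum_bf_{i,b}^2\Big)^{1/2},
\]
and let $f_i=0$ for $i>p$. For $i\le p$, the set $C_i$ is the polyhedron on which all the $g_{j,i}$ vanish.

\begin{lemma}[Admissibility]\label{lem:admissible}
This problem belongs to $\mathcal P(m,\kappa)$.
\end{lemma}

\begin{proof}
The $f_{i,b}$ are convex and nonnegative, so $f_i$ is convex. With $u_0=0$, the Cauchy--Schwarz inequality bounds $|f_{i,b}(x+h)-f_{i,b}(x)|$ by
\[
\Big(\sum_{j\in I_b}\scal{u_{j-1}}h^2\Big)^{1/2}+\Big(\sum_{j\in I_b}\scal{u_j}h^2\Big)^{1/2}+\Big(\sum_{j\in I_b,\ i\in J_j}\scal{u_{j,i}}h^2\Big)^{1/2}.
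\]
As a sequence in $b$, each of the three terms has norm at most $\norm h$. Thus $f_i$ is $1$-Lipschitz. The point $\sum_jq^j\xi_0\big(u_j+K^{-1/2}\sum_{i\in J_j}u_{j,i}\big)$ lies in $C$. Its norm is at most $1$, by \eqref{eq:q} and $p\le2K$.

For the error bound, evaluate all functions at a fixed $x$, and put $\varphi=3F(x)$ and $S_b=\sum_{j\in I_b}g_j$. Each $J_j$ omits $p/2$ indices, so
\[
S_b=\frac2p\sum_{i\le p}\ \sum_{j\in I_b,\ i\notin J_j}g_j\le\frac{2\sqrt K}p\sum_{i\le p}f_{i,b}.
\]
Hence $\norm S\le2\sqrt K\varphi$. Let $\eta_0=0$ and $\eta_j=q\eta_{j-1}+g_j$. For $j\in I_b$, \eqref{eq:q} gives $\eta_j\le S_b+\sum_{1\le l<b}2^{1-l}S_{b-l}$. Therefore $\norm\eta\le3\sqrt K\norm S\le6K\varphi$. By substitution, the point
\[
x'=x+\sum_j\eta_ju_j+\frac1{\sqrt K}\sum_j\sum_{i\in J_j}(g_{j,i}+q\eta_{j-1})\,u_{j,i}
\]
lies in $C$. Since $g_{j,i}\le\sqrt Kf_{i,b}$ for $j\in I_b$, we have $\sum_{j,i}g_{j,i}^2/K\le pK\varphi^2\le2K^2\varphi^2$. Using $p\le2K$ once more,
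\[
\norm{x'-x}^2\le\norm\eta^2+\big(\sqrt2K\varphi+\norm\eta\big)^2\le100K^2\varphi^2 .
\]
So $\dist(x,C)\le30KF(x)\le\kappa F(x)$.
\end{proof}

\begin{theorem}[Lower bound for deterministic methods]\label{thm:det}
For every deterministic method with $N$ steps, there is a problem in $\mathcal P(m,\kappa)$ on which its output $\hat x$ satisfies
$\dist(\hat x,C)\ge\frac18\,16^{-N/(pK)}$.
\end{theorem}

\begin{proof}
Divide the steps into $t=\lceil2N/p\rceil$ rounds of at most $p/2$ steps. Take $H\ge t+K$ and $n>N+H(1+p/2)$. We construct the problem as the method runs. Every new vector is chosen orthogonal to all vectors chosen, and all points named, before it.

When an index $i\le p$ is named for the first time in round $j$, we put $i$ in $J_j$ and choose $u_{j,i}$. At the end of the round we complete $J_j$ to $p/2$ elements, and choose $u_j$ and the missing $u_{j,i}$. The data with $j>t$ are chosen after the output has been named. We must check that each answer is determined by the data available when it is given.

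Let $x$ be named in round $j$, and let $i\le p$. Then $\xi_l(x)=0$ for $l\ge j$, and so $g_l(x)=g_{l,i}(x)=0$ for $l>j$. Thus $f_{i,b}(x)=0$ for the groups after the one containing $j$. Within that group, the terms of the maximum with index above $j$ do not exceed the $j$-th term. Hence $f_i(x)$ is determined by the data of earlier rounds and by $g_{j,i}(x)$. If $i$ was named earlier in round $j$, then $u_{j,i}$ is known, and so is $g_{j,i}(x)$. Otherwise $g_{j,i}(x)=(q\xi_{j-1}(x))_+$, whether or not $i$ later enters $J_j$. All function values are therefore determined.

Next, the method names an index $i$. If $i>p$, the answer is $x$. Otherwise $i\in J_j$, and we return the projection $x'$ of $x$ onto $\{g_{l,i}=0\text{ for all }l\le j\}$. The vector $x'-x$ is a combination of $u_1,\dots,u_{j-1}$ and of the $u_{l,i}$ with $l\le j$. Hence $g_{l,i}(x')=0$ also for $l>j$, and $x'=P_i(x)$.

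Finally, $\xi_j(\hat x)=0$ for $j>t$, whereas $\xi_j\ge q^j\xi_0$ on $C$. The coordinates $j=t+1,\dots,t+K$ give
\[
\dist(\hat x,C)\ge q^{t+K}\ge4^{-1-t/K}\ge\tfrac18\,16^{-N/(pK)}.\qedhere
\]
\end{proof}

\subsection{Randomized methods}

We now use $p$ chains of length $H$, with new values of $p$, $K$ and $H$ to be fixed below. Let $\re^n$ be an orthogonal sum of $d$-dimensional subspaces $E_{c,j}$, for $1\le c\le p$ and $1\le j\le H$. Let the $u_{c,j}$ be independent uniform unit vectors in $E_{c,j}$. Put
\[
\xi_{c,0}=(pK)^{-1/2},\qquad \xi_{c,j}(x)=\scal{u_{c,j}}x,\qquad
\delta=\frac{q^H}{2(K+1)\sqrt{pK}},
\]
and define the links $g_{c,j}=(q\xi_{c,j-1}-\xi_{c,j}-\delta)_+$. Each link has an \emph{owner} $o(c,j)\in\{1,\dots,m\}$, chosen independently of the vectors, and consecutive links of a chain have different owners. Let
\begin{equation}\label{eq:random}
f_i(x)=\max\Big\{\norm x-2,\ \frac13\Big(\sum_{o(c,j)=i}g_{c,j}(x)^2\Big)^{1/2}\Big\}.
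\end{equation}

\begin{lemma}[Admissibility of the random problem]\label{lem:admissible2}
If the number $a$ of distinct owners satisfies $14K\sqrt a\le\kappa$, then \eqref{eq:random} belongs to $\mathcal P(m,\kappa)$.
\end{lemma}

\begin{proof}
Links with the same owner have orthogonal normals of length at most $\sqrt2$. So the second term in \eqref{eq:random} is convex and $\frac12$-Lipschitz. The point $x^*=\sum_{c,j}q^j\xi_{c,0}u_{c,j}$ has norm at most $1$ and lies in $C$.

Given $x$, let $\eta_{c,0}=0$ and $\eta_{c,j}=q\eta_{c,j-1}+g_{c,j}(x)$. All links vanish at $x'=x+\sum_{c,j}\eta_{c,j}u_{c,j}$, and
\[
\norm{x'-x}\le K\Big(\sum_{c,j}g_{c,j}(x)^2\Big)^{1/2}\le3K\sqrt a\,F(x).
\]
Let $e=(\norm{x'}-2)_+\le(1+3K\sqrt a)F(x)$. The point $(x'+ex^*)/(1+e)$ lies in $C$ and is within $3e$ of $x'$. Hence $\dist(x,C)\le(12K\sqrt a+3)F(x)\le\kappa F(x)$.
\end{proof}

We compare the actual run of a method with an \emph{idealized run}. The latter keeps counters $n_c$, initially zero, and we call $u_{c,j}$ \emph{exposed} when $j\le n_c$. Function values are computed from \eqref{eq:random} without the links that have $j>n_c+1$. When the index $i$ is named, each counter with $n_c<H$ and $o(c,n_c+1)=i$ first increases by one. The answer is then the projection onto the set defined by $\norm x\le2$ and by the links of $i$ with $j\le n_c$.

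\begin{lemma}[Idealized runs]\label{lem:ideal}
Fix a randomized method with $N$ steps, and let $d$ be large enough in terms of $N,p,K,H$. With probability at least $9/10$, the actual and idealized runs coincide and the following holds. If the final counters satisfy $n_c+K\le H$ for all $c$, and $\bar n$ is their mean, then the output $\hat x$ satisfies $\dist(\hat x,C)\ge\frac18\,4^{-\bar n/K}$.
\end{lemma}

\begin{proof}
Consider the $2N+1$ points that are named, returned or output in the idealized run. Let $\Omega$ be the event that each such point $x$ satisfies $|\scal ux|\le\delta\norm x/10$ for every vector $u$ not exposed when $x$ appears.

Fix $u=u_{c,j}$, and condition on all other randomness. Until $u$ is exposed, the idealized run depends on it only through its inner products with the named points. We may therefore apply Lemma~\ref{lem:measure} in $E_{c,j}$ to the components of the points that appear before $u$ is exposed. A union bound over $(c,j)$ shows that $\Omega$ has probability at least $9/10$ for large $d$.

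Assume that $\Omega$ occurs. If a named point has $\norm x\ge5$, then both runs return the values $\norm x-2$, since the second term in \eqref{eq:random} is at most $\frac12\norm{x-x^*}\le\norm x-2$. If $\norm x\le5$, then the links with $j>n_c+1$ vanish at $x$, since they involve only unexposed vectors. So the values agree in both cases. After the counters are updated, the named index $i$ owns no link $(c,n_c+1)$. Its omitted links therefore involve only unexposed vectors, and they vanish at the returned point, whose norm is at most $2$. That point is thus $P_i(x)$. By induction, the two runs coincide.

If $\norm{\hat x}>5$, then $\dist(\hat x,C)\ge3$. Otherwise $|\xi_{c,j}(\hat x)|\le\delta$ for $j>n_c$, whereas $\xi_{c,j}\ge q^j\xi_{c,0}-K\delta$ on $C$. Using the $pK$ coordinates with $n_c<j\le n_c+K$, and then Jensen's inequality, we obtain
\[
\dist(\hat x,C)\ge\Big(\frac1p\sum_cq^{2(n_c+K)}\Big)^{1/2}-(K+1)\delta\sqrt{pK}
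\ge q^{\bar n+K}-\frac{q^H}2\ge\frac18\,4^{-\bar n/K}.\qedhere
\]
\end{proof}

\begin{theorem}[Lower bounds for randomized methods]\label{thm:ran}
Let $\varepsilon\le1/64$. Then
\[
N_{\rm ran}=\Omega\big(\min\{\sqrt m\,\kappa,\kappa^2\}\log(1/\varepsilon)\big)
\qquad\text{and}\qquad N^0_{\rm ran}=\Omega(m\kappa^{2/3}).
\]
\end{theorem}

\begin{proof}
A method that succeeds with probability $2/3$ on every problem also does so on a random problem. Let it have $N$ steps.

For the first bound, take
\[
p=\lfloor\min\{m/2,\kappa^2/1600\}\rfloor,\qquad K=\lfloor\kappa/(20\sqrt p)\rfloor\ge2,\qquad H=N+K.
\]
Let the indices $2c-1$ and $2c$ own the links of chain $c$ alternately. Lemma~\ref{lem:admissible2} applies with $a=2p$. Each step increases at most one counter, so $\bar n\le N/p$, and Lemma~\ref{lem:ideal} forces $\varepsilon\ge\frac18\,4^{-N/(pK)}$. The claim follows, since $pK=\Omega(\sqrt p\,\kappa)$ and $\log(1/(8\varepsilon))\ge\frac12\log(1/\varepsilon)$.

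For the second bound, take $p=1$, $K=\lfloor(\kappa/20)^{2/3}\rfloor\ge2$, $H=2K$ and $m'=\lfloor m/2\rfloor$. Choose the owner of link $j$ independently and uniformly among the $m'$ indices in $\{1,\dots,2m'\}$ that have the parity of $j$. Lemma~\ref{lem:admissible2} applies, since $a\le2K$.

No function values are given now. While the counter equals $j-1$, the idealized run thus depends on the owner of link $j$ only through the fact that it has not been named in that period. So the counter passes from $j-1$ to $j$ within $t$ steps with probability at most $t/m'$. If the counter reaches $K$, then at least $K/2$ of the first $K$ passages take at most $2N/K$ steps. The expected number of such passages is at most $2N/m'$. By Markov's inequality, the counter reaches $K$ with probability at most $4N/(Km')$.

If $N\le Km'/8$, Lemma~\ref{lem:ideal} therefore gives $\dist(\hat x,C)\ge1/32>\varepsilon$ with probability at least $\frac12-\frac1{10}>\frac13$. Hence $N^0_{\rm ran}>Km'/8$.
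\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The lower bounds follow from Theorems~\ref{thm:det} and~\ref{thm:ran}; in the former, $pK=\Omega(\min\{m\kappa,\kappa^2\})$.

For the upper bound in (i), use Theorem~\ref{thm:linear}(i) with $x^0=0$ and $T(y)=P_{\ell(y)}(y)$. After $\lceil\log_4(3/\varepsilon^2)\rceil$ stages, Markov's inequality gives success with probability at least $2/3$. By Lemma~\ref{lem:cost}, each stage takes at most $\frac52\lceil N_*\rceil$ steps.

For completeness we recall the upper bounds in (ii). By \eqref{eq:greedy}, projecting onto the most violated set multiplies $\dist^2(\cdot,C)$ by at most $1-\kappa^{-2}$. This gives the bound $O(\kappa^2\log(1/\varepsilon))$.

The other bound comes from the accelerated level iteration \cite{Lan}. Let $h_i=\frac12\dist^2(\cdot,C_i)$, $\theta_k=2/(k+2)$ and $z^0=x^0$. At iteration $k$, linearize all the $h_i$ at $(1-\theta_k)x^k+\theta_kz^k$, which takes $m$ steps. Let $z^{k+1}$ be the projection of $z^k$ onto the polyhedron where all the linearizations are nonpositive, and let $x^{k+1}=(1-\theta_k)x^k+\theta_kz^{k+1}$. By Lemma~\ref{lem:proj}(iii),
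\[
h_i(x^{k+1})\le(1-\theta_k)h_i(x^k)+\tfrac12\theta_k^2\norm{z^{k+1}-z^k}^2 .
\]
The polyhedra contain $C$, so $\sum_k\norm{z^{k+1}-z^k}^2\le\dist^2(x^0,C)$. Divide by $\theta_k^2$ and sum, using $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. This gives $\dist(x^k,C_i)\le2\dist(x^0,C)/(k+1)$ for all $i$. Hence $\lceil4\kappa\rceil$ iterations halve the distance to $C$, and restarting gives $O(m\kappa\log(1/\varepsilon))$ steps. \qed

\section{Concluding remarks}

We have found the projection complexity of the CFP under the function value control, for both deterministic and randomized methods. A deterministic method cannot beat the better of two classical strategies: greedy projections without acceleration, or acceleration with all $m$ projections at every iteration. Pairing the most violated constraint with a random one saves a factor of up to $\sqrt m$, with no smoothness assumption, and no further saving is possible in the worst case.

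Our cost measure allows one evaluation of the constraints per projection, so it suits problems in which the projections dominate. It would be interesting to know how rarely the constraints can be evaluated without losing the optimal number of projections. We have not optimized the constants or tested the method numerically.

\end{document}
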